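# Sequential Optimality Conditions for Bilevel Multiobjective Fractional Programs with a Convex Follower, without Attainment or Semicontinuity of the Extremal Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a bilevel multiobjective fractional program in which the leader chooses $x\in\mathbb R^m$ and the data depend on the follower's optimal value $v(x)$. The follower has closed, jointly convex data and a reflexive decision space, and $v>-\infty$. Its infimum need not be attained, and $v$ need not be lower semicontinuous. The leader's data satisfy the usual convexity, closedness and sign assumptions and are monotone in the value variable. With no constraint qualification at either level, we characterize efficient and weakly efficient solutions. We also characterize properly efficient solutions when the denominators are bounded above and away from zero. The conditions use $m$ sequences of approximate follower responses, whose residuals are weighted by a function of their own multipliers. The general characterization quantifies over this weight; for semialgebraic followers the exponential weight suffices. We prove that $m$ cannot be reduced and that no single weight serves all followers.

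**Keywords** Sequential optimality conditions · Extremal value function · Bilevel programming · Multiobjective fractional programming · Helly-type lemma

## 1 Introduction

In a bilevel program with extremal value function, the follower affects the leader through its optimal value. Necessary conditions for such programs go back to Shimizu and Ishizuka [1]. Characterizations of optimality under constraint qualifications were obtained through duality by Aboussoror and Adly [2] and, for several objectives, by Wang and Zhang [3].

Thibault's sequential calculus [4, 5] avoids constraint qualifications by using subgradients at nearby points. It has been developed for composed and multi-composed functions [6, 7] and applied to multiobjective fractional programs [8, 9]. The work closest to ours is that of Laghdir [10], who characterized the efficient, weakly efficient and properly efficient solutions of

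$$(\mathcal{BMFP})\qquad \text{v-}\min\Big\{\Big(\frac{f_1(x,v(x))}{g_1(x,v(x))},\dots,\frac{f_p(x,v(x))}{g_p(x,v(x))}\Big):\ x\in A,\ h(x,v(x))\in-K\Big\}.$$

In [10] the follower minimizes a finite convex function over a fixed compact convex set. Hence $v$ is continuous and the follower always has a solution satisfying an exact multiplier rule. This excludes general semidefinite followers, for example, whose values can be unattained and can fail to be lower semicontinuous.

Our purpose is to treat the follower

$$(\mathcal{FP}_x)\qquad v(x):=\inf\{f(x,y):\ y\in Y,\ (x,y)\in B_1\cap\dots\cap B_r\},$$

where $Y$ is a reflexive Banach space, $f$ is proper, convex and lower semicontinuous, the sets $B_l$ are closed and convex, and $v>-\infty$. We keep the assumptions of [10] on the leader, except that monotonicity in $x$ is dropped.

The resulting conditions have two new features. They combine $m$ sequences of follower responses, where $m$ is the dimension of $x$. Also, the stationarity residual $y_n^*$ of each response must satisfy $\omega(\theta_n)\|y_n^*\|\to0$, where $\theta_n$ is the multiplier of that response and $\omega$ is a weight, which we call a gauge. Optimality is equivalent to these conditions holding for every gauge. It is enough to test $\omega\equiv1$ if the follower's finite infima are attained, and $\omega=\exp$ if its data are semialgebraic. Both features are needed: for each $m$ we give a semialgebraic follower with one variable for which the conditions characterize optimality exactly when at least $m$ sequences are allowed and $\omega$ grows at least linearly.

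The subdifferential of a marginal function itself can be described without attainment [11, 12]. The difficulty here is that $v$ enters a constraint, and replacing $v$ by its closure can change the solutions. The limiting sum rule for non-closed functions in [13] assumes that closure commutes with addition, which fails in our example. Scott [14] gives qualification-free rules for arbitrary proper convex functions on $\mathbb R^n$ by restricting them to a suitable flat. In our problem those rules involve normals to a slice of $\operatorname{epi}v$, whereas the conditions below use the unrestricted data $f,B_1,\dots,B_r$. We borrow the lifting to epigraphs and the scalarizations from [10]. The induction on dimension in Lemma 2 is in the spirit of facial reduction [15].

Section 2 collects the tools. Section 3 proves the subdifferential formula. Section 4 derives the optimality conditions and establishes their sharpness.

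## 2 Preliminaries

We write $\partial$ for the convex subdifferential, $\delta_C$ for the indicator function of $C$, $N_C$ for its normal cone, and $K^*$ for the dual cone of $K$. Finite-dimensional spaces carry the Euclidean norm.

For a mapping $h$ into $\mathbb R^s\cup\{+\infty\}$, ordered by a closed convex cone $K$, put $\operatorname{epi}h:=\{(\zeta,w):\zeta\in\operatorname{dom}h,\ w-h(\zeta)\in K\}$. The mapping is $K$-convex, respectively $K$-epi closed, if this set is convex, respectively closed. For $\mu\in K^*$, the function $\mu\circ h$ equals $\langle\mu,h(\cdot)\rangle$ on $\operatorname{dom}h$ and $+\infty$ elsewhere.

For $z^*\in\partial\psi(z)$ and $\hat z\in\operatorname{dom}\psi$, define

$$\Delta_\psi(z,z^*;\hat z):=\psi(\hat z)-\psi(z)-\langle z^*,\hat z-z\rangle\ge0.$$

**Theorem 1** ([4, 5]) *Let $\psi_1,\dots,\psi_\kappa$ be proper, convex and lower semicontinuous on a reflexive Banach space, and let $z^*\in\partial(\sum_i\psi_i)(\hat z)$. Then there are sequences $z_{i,n}$ and $z^*_{i,n}\in\partial\psi_i(z_{i,n})$ such that*

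$$\|z_{i,n}-\hat z\|\to0,\qquad\Big\|\sum_iz_{i,n}^*-z^*\Big\|\to0,\qquad\Delta_{\psi_i}(z_{i,n},z^*_{i,n};\hat z)\to0.$$

The version for $\kappa$ functions follows from the one for two, applied to $\sum_i\psi_i(z_i)$ and the indicator function of the diagonal.

Consider the simultaneous minimization of real functions $\mathcal F_1,\dots,\mathcal F_p$ on a set $\mathcal A$. A point $\bar x\in\mathcal A$ is *weakly efficient* if no point of $\mathcal A$ strictly decreases all of them. It is *efficient* if no point of $\mathcal A$ strictly decreases one without increasing another. It is *properly efficient* (in Geoffrion's sense) if there is $\alpha>0$ such that, whenever $x\in\mathcal A$ and $\mathcal F_i(x)<\mathcal F_i(\bar x)$, some $j$ satisfies $\mathcal F_i(\bar x)-\mathcal F_i(x)\le\alpha(\mathcal F_j(x)-\mathcal F_j(\bar x))$.

**Proposition 1** ([16, Proposition 2.4.18]) *If $\mathcal A$ and the $\mathcal F_i$ are convex, then $\bar x$ is weakly (properly) efficient if and only if it minimizes $\sum_i\lambda_i\mathcal F_i$ on $\mathcal A$ for some $\lambda\in\mathbb R^p_+\setminus\{0\}$ (some $\lambda\in\operatorname{int}\mathbb R_+^p$).*

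## 3 Sequential Subdifferential Calculus Involving an Extremal Value Function

From now on we assume that

- $m\ge1$ and $Y$ is a reflexive Banach space;
- $f:\mathbb R^m\times Y\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous;
- $B_1,\dots,B_r\subseteq\mathbb R^m\times Y$ are closed and convex ($r\ge0$);
- with $F:=f+\sum_l\delta_{B_l}$, the convex function $v(x)=\inf_yF(x,y)$ is proper.

In $\mathbb R^m\times\mathbb R\times Y$ consider the closed convex sets

$$C_0:=\{(x,t,y):f(x,y)\le t\},\qquad C_l:=\{(x,t,y):(x,y)\in B_l\}\quad(1\le l\le r).$$

Fix $\bar x\in\operatorname{dom}v$ and put $\bar t:=v(\bar x)$.

**Definition 1** A *response* is a family $(\xi_l,\xi_l^*)_{l=0}^r$ with $\xi_l\in C_l$ and $\xi_l^*\in N_{C_l}(\xi_l)$. Its *slope* $u^*$, *multiplier* $\theta$, *residual* $y^*$ and *gap* $\gamma$ are defined by

$$(u^*,-\theta,y^*):=\sum_{l=0}^r\xi_l^*,\qquad\gamma:=\sum_{l=0}^r\langle\xi_l^*,\xi_l-(\bar x,\bar t,0)\rangle.$$

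Each $C_l$ is stable under increasing $t$, so $\theta\ge0$. Adding the normal cone inequalities gives

$$\langle u^*,x-\bar x\rangle-\theta(t-\bar t)+\langle y^*,y\rangle\le\gamma\qquad\text{whenever }F(x,y)\le t.\tag{1}$$

**Definition 2** A *gauge* is a nondecreasing function $\omega:[0,\infty)\to[1,\infty)$. A sequence of responses is *$\omega$-null* at $\bar x$ if the $(x,t)$-components of $\xi_{0,n}$ converge to $(\bar x,\bar t)$ and

$$\|\xi_{l,n}-\xi_{0,n}\|\to0\ \ (1\le l\le r),\qquad\gamma_n\to0,\qquad\omega(\theta_n)\|y_n^*\|\to0.$$

The $y$-components need not converge. Zero normals along a minimizing sequence of $(\mathcal{FP}_{\bar x})$ always give an $\omega$-null sequence. Hence allowing more sequences can only weaken the conditions below.

**Definition 3** A gauge $\omega$ *controls* $x\in\operatorname{dom}v$ if for every $\varepsilon>0$ there is $M>0$ such that, for every $\theta\ge0$, some $y\in Y$ satisfies

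$$\|y\|\le M\omega(\theta),\qquad F(x,y)\le v(x)+\frac{\varepsilon}{1+\theta}.$$

It is *admissible* if it controls every point of $\operatorname{dom}v$.

If $\omega$ controls $x$, so does every larger gauge.

**Proposition 2**

*(a) If the infimum $v(x)$ is finite and attained, every gauge controls $x$.*

*(b) If $Y=\mathbb R^d$ and $f,B_1,\dots,B_r$ are semialgebraic, then $\exp$ is admissible.*

*(c) For every countable subset of $\operatorname{dom}v$, some gauge controls all its points.*

*Proof* Part (a) is immediate. For the others, consider the finite nondecreasing function

$$\rho_x(\theta):=\inf\{\|y\|:F(x,y)\le v(x)+(1+\theta)^{-2}\}.$$

If $\rho_x=O(\omega)$ at infinity, then $\omega$ controls $x$. Indeed, $(1+\theta)^{-2}\le\varepsilon/(1+\theta)$ for large $\theta$, and a single $y$ serves all the remaining $\theta$.

In (b), $\rho_x$ is semialgebraic by the Tarski–Seidenberg theorem, and so has at most polynomial growth [17, Proposition 2.6.1]. In (c), enumerate the set as $x_1,x_2,\dots$ and take $\omega(\theta):=1+\sum_{i\le\theta}\rho_{x_i}(\theta)$. □

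**Lemma 1** *If $\omega$ controls $x$ and $v(x)\le t$, then every $\omega$-null sequence satisfies*

$$\limsup_{n\to\infty}\,[\langle u_n^*,x-\bar x\rangle-\theta_n(t-\bar t)]\le0.$$

*Proof* Given $\varepsilon>0$, take $M$ and points $y_n$ from Definition 3 with $\theta=\theta_n$. By (1) at $(x,t+\varepsilon/(1+\theta_n),y_n)$, the bracket is at most $\gamma_n+\varepsilon+M\omega(\theta_n)\|y_n^*\|$. This bound tends to $\varepsilon$. □

Let $Z:=\mathbb R^m\times\mathbb R\times\mathbb R^q$, with $q\ge0$ and points $z=(x,t,w)$. Fix $\bar z=(\bar x,\bar t,\bar w)$ and put

$$\sigma(z):=v(x)-t,\qquad E:=\{z\in Z:\sigma(z)\le0\}.$$

The convex set $E$ need not be closed. The following Helly-type lemma produces the number $m$.

**Lemma 2** *Let $E_k\subseteq\{\sigma\le1/k\}$, $k\ge1$, be closed subsets of $Z$. Let $Q\subseteq Z$ be compact and convex, with*

$$\sigma(\bar z+\tau(z-\bar z))>0\qquad\text{for all }z\in Q,\ \tau\in(0,1].\tag{2}$$

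*Then $Q\cap E_{k_1}\cap\dots\cap E_{k_m}=\emptyset$ for some indices $k_1,\dots,k_m$, not necessarily distinct. If $v$ is lower semicontinuous, one index suffices.*

*Proof* Let $P(x,t,w):=x$ and define

$$L(Q):=\operatorname{span}(P(Q)-\bar x),\qquad Q_k:=\operatorname{cl}\{z\in Q:\sigma(z)\le1/k\},\qquad Q':=\bigcap_kQ_k.$$

The sets $Q_k$ are compact, convex and decreasing, and $Q\cap E_k\subseteq Q_k$. If $Q'=\emptyset$, some $Q_k$ is empty and one index suffices. This is the case when $v$ is lower semicontinuous, since then $Q'\subseteq Q\cap E=\emptyset$.

Suppose that $Q'\ne\emptyset$. Every $z\in Q'$ is the limit of points $z_k=(x_k,t_k,w_k)\in Q$ with $\sigma(z_k)\le1/k$.

*Step 1: $\dim L(Q')<\dim L(Q)$.* Otherwise both spaces equal some $L$. The set $G:=\operatorname{conv}(\{\bar x\}\cup P(Q'))$ then has affine hull $\bar x+L$ and lies in the closure of the convex set $\operatorname{dom}v\cap(\bar x+L)$. So $\operatorname{ri}G$ lies in the interior of the latter set relative to $\bar x+L$. The restriction of $v$ to $\bar x+L$ is therefore continuous at each point of $\operatorname{ri}G$.

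Choose $z=(x,t,w)\in Q'$ and $\tau\in(0,1]$ with $\bar x+\tau(x-\bar x)\in\operatorname{ri}G$. If $L\neq\{0\}$, every point of $\operatorname{ri}G\setminus\{\bar x\}$ has this form; if $L=\{0\}$, any choice works. By convexity, $\sigma(\bar z+\tau(z_k-\bar z))\le\tau/k$. By continuity, $\sigma(\bar z+\tau(z-\bar z))\le0$, contrary to (2).

*Step 2: $\dim L(Q)\ge2$.* Otherwise Step 1 gives $\dim L(Q)=1$ and $L(Q')=\{0\}$. Take $z=(\bar x,t,w)\in Q'$. Then $t<\bar t$ by (2). Since $\limsup v(x_k)\le t<v(\bar x)$, we have $x_k\ne\bar x$ for large $k$.

Pass to a subsequence along which the $x_k$ lie on one open half-line issuing from $\bar x$, and call its first term $z^\circ=(x^\circ,t^\circ,w^\circ)$. Then $x_k=\bar x+\tau_k(x^\circ-\bar x)$ with $\tau_k\to0^+$. For large $k$,

$$\sigma(\bar z+\tau_k(z^\circ-\bar z))=v(x_k)-\bar t-\tau_k(t^\circ-\bar t)<0,$$

again contrary to (2).

*Step 3.* We show by induction on $\nu:=\dim L(Q)$ that $\max\{1,\nu\}$ indices suffice. Only the case $Q'\ne\emptyset$ remains, and then $\nu\ge2$. The set $Q'$ satisfies (2) and has $\dim L(Q')\le\nu-1$. Hence $Q'\cap E_{k_1}\cap\dots\cap E_{k_{\nu-1}}=\emptyset$ for suitable indices. The compact set $Q\cap E_{k_1}\cap\dots\cap E_{k_{\nu-1}}$ misses $\bigcap_kQ_k$, so it misses some $Q_{k_\nu}$, and therefore $E_{k_\nu}$. Since $\nu\le m$, the lemma follows. □

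Let $\psi_1,\dots,\psi_\kappa$ be proper, convex and lower semicontinuous on $Z$ and finite at $\bar z$, and put $\Psi:=\sum_i\psi_i$. Denote by $\mathcal D^N_\omega(\bar z)$ the set of $z^*\in Z$ for which there are sequences $z_{i,n}\to\bar z$ and $z_{i,n}^*\in\partial\psi_i(z_{i,n})$, and $N$ sequences of responses that are $\omega$-null at $\bar x$, such that

$$\Delta_{\psi_i}(z_{i,n},z^*_{i,n};\bar z)\to0\quad(1\le i\le\kappa),\qquad\sum_{i=1}^\kappa z_{i,n}^*+\sum_{j=1}^N(u_n^{j*},-\theta_n^j,0)\to z^*.\tag{3}$$

We can now state the calculus rule.

**Theorem 2** *Under the assumptions of this section,*

$$\partial(\Psi+\delta_E)(\bar z)=\bigcap_{\omega\text{ gauge}}\mathcal D_\omega^m(\bar z).$$

*Moreover, $\partial(\Psi+\delta_E)(\bar z)=\mathcal D^N_\omega(\bar z)$ for all $N\ge m$ whenever $\omega$ is admissible. There is always a gauge $\omega_0$, independent of $\bar z$, such that this equality holds for all $\omega\ge\omega_0$. If $v$ is lower semicontinuous, $m$ can be replaced by $1$.*

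*Proof* (⊇) Let $z^*\in\mathcal D_\omega^N(\bar z)$, and let $z=(x,t,w)\in E\cap\operatorname{dom}\Psi$ be such that $\omega$ controls $x$. We have

$$\langle z_{i,n}^*,z-\bar z\rangle\le\psi_i(z)-\psi_i(\bar z)+\Delta_{\psi_i}(z_{i,n},z_{i,n}^*;\bar z).$$

Summing, and using (3) and Lemma 1, we obtain

$$\langle z^*,z-\bar z\rangle\le\Psi(z)-\Psi(\bar z).\tag{4}$$

If $\omega$ is admissible, this says that $z^*\in\partial(\Psi+\delta_E)(\bar z)$.

In general, take a countable dense subset of $\{(z,\Psi(z)):z\in E\cap\operatorname{dom}\Psi\}$. By Proposition 2(c), some gauge $\omega_0$ controls all its $x$-components. For $\omega\ge\omega_0$, inequality (4) extends by density to all of $E\cap\operatorname{dom}\Psi$.

(⊆) Let $z^*\in\partial(\Psi+\delta_E)(\bar z)$, let $\omega$ be any gauge, and fix $\varepsilon\in(0,1/2)$. We construct one term of the sequences in (3), with errors tending to zero with $\varepsilon$.

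*Step 1: a closed problem with $m$ copies of the follower.* Put

$$J_0(z):=\Psi(z)-\Psi(\bar z)-\langle z^*,z-\bar z\rangle,\qquad J(z):=J_0(z)+\|z-\bar z\|^2.$$

The function $J$ is lower semicontinuous and strongly convex, so $Q:=\{J\le-\varepsilon\}$ is compact and convex. For $z\in Q$, the function $J_0$ is negative on the segment $(\bar z,z]$, whereas $J_0\ge0$ on $E$. Thus (2) holds.

Choose $\bar y_k$ with $F(\bar x,\bar y_k)\le\bar t+1/(2k)$, and set

$$R_k:=\max\{\omega(k),2\|\bar y_k\|\},$$

$$E_k:=\{z:\ F(x,y)\le t+1/k\text{ for some }y\text{ with }\|y\|\le R_k\}.$$

Each $E_k$ is convex, contains $\bar z$ and lies in $\{\sigma\le1/k\}$. It is closed because closed balls of $Y$ are weakly compact and $F$ is weakly lower semicontinuous. Lemma 2, applied to a tail of $(E_k)$, gives $k_1,\dots,k_m\ge1/\varepsilon$ with $Q\cap\bigcap_jE_{k_j}=\emptyset$.

Let $\hat z=(\hat x,\hat t,\hat w)$ minimize $J$ on $\bigcap_jE_{k_j}$. Strong convexity gives $0=J(\bar z)\ge J(\hat z)+\|\hat z-\bar z\|^2$. Since $\hat z\notin Q$,

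$$J(\hat z)>-\varepsilon,\qquad\|\hat z-\bar z\|<\sqrt\varepsilon.\tag{5}$$

Let $\hat y_j$ be a point witnessing $\hat z\in E_{k_j}$, and let $U_j\subseteq Y$ be the closed ball of radius $R_{k_j}$ about $0$. Then $(\hat z,\hat y_1,\dots,\hat y_m)$ minimizes on $Z\times Y^m$ the function

$$\sum_i\psi_i(z)+\big[\|z-\bar z\|^2-\langle z^*,z\rangle\big]+\sum_{j=1}^m\sum_{l=0}^r\delta_{C_l}(x,t+1/k_j,y_j)+\sum_{j=1}^m\delta_{U_j}(y_j).$$

*Step 2: subgradients.* Apply Theorem 1 to this sum and the subgradient $0$. We suppress the index of the resulting sequences. In this step and the next, limits and $o(1)$ refer to that index, with $\varepsilon$ fixed. Writing $\hat\xi^j:=(\hat x,\hat t+1/k_j,\hat y_j)$, we obtain

- points $z_i\to\hat z$ and $z_i^*\in\partial\psi_i(z_i)$ with $\Delta_{\psi_i}(z_i,z_i^*;\hat z)\to0$;
- responses $(\xi_l^j,\xi_l^{j*})_l$ with $\xi^j_l\to\hat\xi^j$ and $\langle\xi_l^{j*},\xi_l^j-\hat\xi^j\rangle\to0$;
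- points $b_j\in U_j$ and $b_j^*\in N_{U_j}(b_j)$ with $\langle b_j^*,b_j-\hat y_j\rangle\to0$.

They satisfy

$$\sum_iz_i^*+\sum_j(u^{j*},-\theta^j,0)\to z^*-2(\hat z-\bar z),\qquad\|y^{j*}+b_j^*\|\to0.\tag{6}$$

*Step 3: estimates.* Since $R_{k_j}\|b_j^*\|=\langle b_j^*,b_j\rangle$, we have

$$R_{k_j}\|y^{j*}\|=\langle b_j^*,\hat y_j\rangle+o(1)=-\langle y^{j*},\hat y_j\rangle+o(1).$$

Put $\beta_j:=\theta^j/k_j+R_{k_j}\|y^{j*}\|\geq0$. The definition of the gap now yields

$$\gamma^j+\beta_j=\langle(u^{j*},-\theta^j,0),\hat z-\bar z\rangle+o(1).$$

Similarly, $\Delta_i:=\Delta_{\psi_i}(z_i,z_i^*;\bar z)$ satisfies

$$\Delta_i=\psi_i(\bar z)-\psi_i(\hat z)+\langle z_i^*,\hat z-\bar z\rangle+o(1).$$

Add these relations and use (5) and (6). For all sufficiently late terms,

$$\sum_i\Delta_i+\sum_j(\gamma^j+\beta_j)=-J(\hat z)-\|\hat z-\bar z\|^2+o(1)<\varepsilon.\tag{7}$$

On the other hand, (1) at $(\bar x,\bar t+1/(2k_j),\bar y_{k_j})$ gives $\gamma^j\ge-\beta_j/2$. So every summand on the left of (7) is nonnegative, and

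$$\Delta_i<\varepsilon,\qquad\beta_j<2\varepsilon,\qquad|\gamma^j|<\varepsilon.$$

In particular $\theta^j<k_j$, and consequently

$$\omega(\theta^j)\|y^{j*}\|\le R_{k_j}\|y^{j*}\|<2\varepsilon.$$

Finally, a sufficiently late term also has the following properties. The points $z_i$ are within $2\sqrt\varepsilon$ of $\bar z$. The $(x,t)$-components of $\xi^j_0$ are within $2\sqrt\varepsilon+\varepsilon$ of $(\bar x,\bar t)$, and $\|\xi_l^j-\xi_0^j\|<\varepsilon$. The first expression in (6) is within $3\sqrt\varepsilon$ of $z^*$.

Selecting one such term for each $\varepsilon=1/n$, $n\ge3$, shows that $z^*\in\mathcal D_\omega^m(\bar z)\subseteq\mathcal D_\omega^N(\bar z)$ for $N\ge m$. If $v$ is lower semicontinuous, Lemma 2 supplies a single index, and the same proof uses one copy of the follower. □

*Remark 1* Suppose that $q=0$ and that the $\psi_i$ are nondecreasing in $t$. Put $\varphi(x):=(x,v(x))$, with compositions equal to $+\infty$ outside $\operatorname{dom}v$. Then $x^*\in\partial(\sum_i\psi_i\circ\varphi)(\bar x)$ if and only if $(x^*,0)\in\partial(\Psi+\delta_E)(\bar z)$. A monotone multi-composed term $\ell\circ h\circ\varphi$ is handled through the summands $\delta_{\operatorname{epi}h}(x,t,w)$ and $\ell(w)$, as in [10, Lemma 1]. For this inner mapping, Theorem 2 thus dispenses with the epi-closedness of $\varphi$ required in [10, Theorem 2].

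## 4 Sequential Optimality Conditions for $(\mathcal{BMFP})$

The follower is as in Section 3. For the leader we assume that

- $A\subseteq\mathbb R^m$ is closed and convex, and $K\subseteq\mathbb R^s$ is a closed convex cone;
- $f_i,-g_i:\mathbb R^{m+1}\to\mathbb R$ are convex and nondecreasing in the last variable;
- $h:\mathbb R^{m+1}\to\mathbb R^s\cup\{+\infty\}$ is proper, $K$-convex, $K$-epi closed and $K$-nondecreasing in the last variable;
- $f_i(x,v(x))\ge0$ and $g_i(x,v(x))>0$ on $\mathcal A:=\{x\in A\cap\operatorname{dom}v:h(x,v(x))\in-K\}$.

Fix $\bar x\in\mathcal A$ and put

$$\bar\zeta:=(\bar x,v(\bar x)),\qquad\eta_i:=f_i(\bar\zeta)/g_i(\bar\zeta)\ge0,\qquad\phi_i:=f_i-\eta_ig_i,$$

$$D:=\{(x,t):x\in A,\ h(x,t)\in-K,\ v(x)\le t\}.$$

By monotonicity, $\mathcal A$ is the projection of the convex set $D$, and the functions $\phi_i(\cdot,v(\cdot))$ are convex on $\mathcal A$. Following Dinkelbach [18], consider for $\lambda\in\mathbb R_+^p$ the problem

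$$(\mathcal P_\lambda)\qquad\min\Big\{\sum_i\lambda_i\phi_i(x,v(x)):x\in\mathcal A\Big\}.$$

A prime will indicate that $(h,K)$ is replaced by $h':=(h,\phi_1,\dots,\phi_p)$ and $K':=K\times\mathbb R_+^p$, which satisfy the same assumptions. Write $\mathbf 1:=(1,\dots,1)$. The scalarizations of [10, Propositions 2–4] remain valid in our setting.

**Proposition 3**

*(a) $\bar x$ is efficient if and only if it solves $(\mathcal P'_{\mathbf 1})$.*

*(b) $\bar x$ is weakly efficient if and only if it solves $(\mathcal P_\lambda)$ for some $\lambda\in\mathbb R^p_+\setminus\{0\}$.*

*(c) Suppose that there are constants $a,b$ with*

$$0<a\le g_i(x,v(x))\le b\qquad(x\in\mathcal A,\ 1\le i\le p).\tag{8}$$

*Then $\bar x$ is properly efficient if and only if it solves $(\mathcal P_\lambda)$ for some $\lambda\in\operatorname{int}\mathbb R^p_+$.*

*Proof* At feasible points, $f_i/g_i-\eta_i=\phi_i/g_i$ has the sign of $\phi_i$, and $\phi_i(\bar\zeta)=0$. Efficiency therefore means that no feasible point has all $\phi_i\le0$ and $\sum_i\phi_i<0$. This is (a).

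Weak efficiency is likewise the same for the ratios and for the functions $\phi_i(\cdot,v(\cdot))$. Under (8) so is proper efficiency, since the trade-off quotients differ by factors in $[a/b,b/a]$. Proposition 1 gives (b) and (c). □

**Definition 4** Condition $S(\lambda,\omega,N)$ holds at $\bar x$ if there are $a_i^*\in\partial f_i(\bar\zeta)$ and $c_i^*\in\partial(-g_i)(\bar\zeta)$, sequences

$$d_n\in A,\quad d_n^*\in N_A(d_n),\quad\zeta_n\in\operatorname{dom}h,\quad\mu_n\in K^*,\quad\zeta_n^*\in\partial(\mu_n\circ h)(\zeta_n),$$

and $N$ sequences of responses that are $\omega$-null at $\bar x$, such that

$$\begin{cases}d_n\to\bar x,\qquad\langle d_n^*,d_n-\bar x\rangle\to0,\\ \zeta_n\to\bar\zeta,\qquad\langle\zeta_n^*,\zeta_n-\bar\zeta\rangle-\langle\mu_n,h(\zeta_n)\rangle\to0,\end{cases}\tag{9}$$

and

$$\sum_{i=1}^p\lambda_i(a_i^*+\eta_ic_i^*)+(d_n^*,0)+\zeta_n^*+\sum_{j=1}^N(u_n^{j*},-\theta_n^j)\to0.\tag{10}$$

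The function $v$ enters this condition only through the number $v(\bar x)$.

**Proposition 4** *Let $\lambda\in\mathbb R_+^p$.*

*(a) If $\bar x$ solves $(\mathcal P_\lambda)$, then $S(\lambda,\omega,m)$ holds for every gauge $\omega$. If $v$ is also lower semicontinuous, so does $S(\lambda,\omega,1)$.*

*(b) If $S(\lambda,\omega,N)$ holds for some $N$, then $\sum_i\lambda_i\phi_i(x,t)\ge0$ for every $(x,t)\in D$ such that $\omega$ controls $x$.*

*Proof* (a) By monotonicity, $\bar\zeta$ minimizes $\sum_i\lambda_i\phi_i$ on $D$. As $f_i$ and $-g_i$ are finite, the exact sum rule [19, Theorem 23.8] gives subgradients $a_i^*,c_i^*$ with

$$\zeta^*:=-\sum_i\lambda_i(a_i^*+\eta_ic_i^*)\in N_D(\bar\zeta).$$

Take $q=s$, $\psi_1=\delta_A(x)$, $\psi_2=\delta_{\operatorname{epi}h}(x,t,w)$ and $\psi_3=\delta_{\{0\}}(w)$. Then $\Psi+\delta_E=\delta_{D\times\{0\}}$, so Theorem 2 applies to the subgradient $(\zeta^*,0)$ at $\bar z=(\bar\zeta,0)$.

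The function $\psi_1$ supplies $d_n,d_n^*$ and the first line of (9). The function $\psi_2$ supplies normals $(\zeta_n^*,-\mu_n)$ to $\operatorname{epi}h$ at points $(\zeta_n,w_n)\to(\bar\zeta,0)$. Testing the normal cone inequality on $(\zeta_n,w_n+K)$ gives $\mu_n\in K^*$. Testing it at $(\zeta_n,h(\zeta_n))$ then gives $\langle\mu_n,w_n\rangle=\langle\mu_n,h(\zeta_n)\rangle$. Testing it on the graph of $h$ gives $\zeta_n^*\in\partial(\mu_n\circ h)(\zeta_n)$.

The relation $\Delta_{\psi_2}\to0$ is now the last limit in (9). The $(x,t)$-components of the sum in (3) give (10).

(b) For every $\zeta=(x,t)$ with $x\in A$ and $h(\zeta)\in-K$, the subgradient inequalities give

$$\langle(d_n^*,0)+\zeta_n^*,\zeta-\bar\zeta\rangle\le\langle d_n^*,d_n-\bar x\rangle+\langle\zeta_n^*,\zeta_n-\bar\zeta\rangle-\langle\mu_n,h(\zeta_n)\rangle.\tag{11}$$

The right side does not depend on $\zeta$ and tends to $0$. Suppose also that $v(x)\le t$ and that $\omega$ controls $x$. Pairing (10) with $\zeta-\bar\zeta$, and using (11) and Lemma 1, we get

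$$0\le\Big\langle\sum_i\lambda_i(a_i^*+\eta_ic_i^*),\zeta-\bar\zeta\Big\rangle\le\sum_i\lambda_i\phi_i(\zeta).\qquad\square$$

The main results follow. They hold under the standing assumptions of Sections 3 and 4, for any $\bar x\in\mathcal A$.

**Theorem 3** *The point $\bar x$ is an efficient solution of $(\mathcal{BMFP})$ if and only if $S'(\mathbf 1,\omega,m)$ holds for every gauge $\omega$. If an admissible gauge is given, it is enough to test that gauge.*

**Theorem 4** *The point $\bar x$ is a weakly efficient solution of $(\mathcal{BMFP})$ if and only if there is $\lambda\in\mathbb R_+^p\setminus\{0\}$ such that $S(\lambda,\omega,m)$ holds for every gauge $\omega$. If an admissible gauge is given, it is enough to test that gauge.*

**Theorem 5** *Assume (8). The point $\bar x$ is a properly efficient solution of $(\mathcal{BMFP})$ if and only if there is $\lambda\in\operatorname{int}\mathbb R_+^p$ such that $S(\lambda,\omega,m)$ holds for every gauge $\omega$. If an admissible gauge is given, it is enough to test that gauge.*

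*Proof of Theorems 3–5* Each $x\in\mathcal A$ is controlled by some gauge, by Proposition 2(c), and by every admissible gauge. Moreover, $(x,v(x))\in D$. By Proposition 4, $\bar x$ therefore solves $(\mathcal P_\lambda)$ if and only if $S(\lambda,\omega,m)$ holds for all gauges, and if and only if it holds for a given admissible one. The same is true for $(h',K')$. Proposition 3 completes the proof. □

*Remark 2* By Proposition 2, one may fix $\omega\equiv1$ if the follower's infimum is attained throughout $\operatorname{dom}v$. One may fix $\omega=\exp$ for every semialgebraic follower, in particular for second-order cone and semidefinite ones. In Theorems 4 and 5 there is always a sufficient gauge independent of $\bar x$: take one that controls the $x$-components of a countable dense subset of $D$, and use Proposition 4(b) and the continuity of the $\phi_i$.

*Remark 3* Under the hypotheses of [10], $v$ is continuous and attained, so one sequence and $\omega\equiv1$ suffice. One can then also apply the theorems with $Y=\{0\}$, $r=0$ and $f=v$. The responses become normals to $\operatorname{epi}v$, which [10, Lemma 3] expresses through exact solutions of the follower, with zero residual. This recovers the form of the follower's conditions in [10].

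We close the section by showing that the number of sequences and the gauge are both needed. Take $Y=\mathbb R$ and $r=0$. With the convention $x_0:=0$, define

$$f(x,y):=\frac{x_1^2}{y}+\max_{1\le i\le m}\big(x_i-\sqrt{x_{i-1}\,y}\big)\qquad(x\in\mathbb R^m_+,\ y\ge1),\tag{12}$$

and $f:=+\infty$ elsewhere. This function is proper, convex, lower semicontinuous and semialgebraic. Consider two leaders with $p=1$, $g_1=1$, $A=[0,1]^m$ and $K=\mathbb R_+$:

$$(\mathcal L_1):\ f_1=1-x_m,\ \ h=t;\qquad\qquad(\mathcal L_2):\ f_1=1-x_1,\ \ h=t-x_1.$$

Since $p=1$, the three solution concepts coincide. After the substitution $x\mapsto-x$, both leaders also satisfy the full monotonicity assumption of [10].

**Theorem 6** *Let the follower be given by (12), let $\bar x=0$, and let $\omega$ be a gauge. Put $c:=\inf_{\theta\ge0}\omega(\theta)/(1+\theta)$.*

*(a) If $c>0$, then $\omega$ is admissible. The point $\bar x$ solves $(\mathcal L_1)$, but $S(\lambda,\omega,N)$ fails for all $\lambda>0$ and all $N<m$.*

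*(b) If $c=0$, then $\bar x$ does not solve $(\mathcal L_2)$, but $S(1,\omega,N)$ holds for all $N\ge1$.*

*The same statements hold for $S'$. Hence, for this follower, the conditions with one fixed gauge and $N\ge1$ sequences characterize the solutions of all leaders covered by Theorems 3–5 if and only if $N\ge m$ and $c>0$.*

*Proof* The function $f(x,\cdot)$ is nonincreasing on $[1,\infty)$, and the terms of the maximum with $x_{i-1}>0$ tend to $-\infty$. So, for $x\in\mathbb R^m_+$,

$$v(x)=\max\{x_i:1\le i\le m,\ x_{i-1}=0\},$$

and $f(x,y)=v(x)+x_1^2/y$ for all $y$ beyond some threshold $y(x)\ge1$.

(a) The choice $y=\max\{y(x),(1+\theta)x_1^2/\varepsilon\}$ shows that $\omega$ is admissible. The inequality $v(x)\le0$ forces $x_1=0$, then $x_2=0$, and so on. Thus $\bar x$ is the only feasible point of $(\mathcal L_1)$.

Suppose that $S(\lambda,\omega,N)$ holds with $\lambda>0$ and $N<m$. Pairing (10) with $(x,0)$ and using (11), we obtain

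$$\lambda x_m\le\sum_{j=1}^N\langle u_n^{j*},x\rangle+o(1)\qquad\text{uniformly in }x\in[0,1]^m.\tag{13}$$

Fix $\varepsilon\in(0,1)$. For each $n$, relabel the responses so that $\theta_n^1\le\dots\le\theta_n^N$, and define a point $x$, depending on $n$, by

$$x_m:=1,\qquad x_{m-j}:=\frac{\varepsilon}{1+\theta_n^j}\ \ (1\le j\le N),\qquad x_i:=x_{m-N}\ \ (1\le i<m-N).$$

This is possible because $N<m$, and we have $0<x_1\le\dots\le x_m=1$.

Put $y_j:=1/x_{m-j}\ge1$ and evaluate (12) at $(x,y_j)$. For $i\le m-j$, the $i$th term of the maximum is at most $x_{m-j}$. For $i>m-j$ it is nonpositive, since $x_{i-1}y_j\ge1$. Also $x_1^2/y_j\le x_{m-j}$. Hence $f(x,y_j)\le2\varepsilon/(1+\theta_n^j)$, and (1) gives

$$\langle u_n^{j*},x\rangle\le\gamma_n^j+2\varepsilon+\frac{\omega(\theta_n^j)|y_n^{j*}|}{c\,\varepsilon}=2\varepsilon+o(1).$$

Now (13) yields $\lambda\le2N\varepsilon$, which is false for small $\varepsilon$. The argument also covers $S'$, since $\phi_1(x,0)=-x_m\le0$ on $A$.

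(b) The point $(1,\dots,1)$ is feasible for $(\mathcal L_2)$ and strictly better than $\bar x$. Since $c=0$ and $\omega\ge1$, there are positive $\theta_n\to\infty$ with $\omega(\theta_n)/\theta_n\to0$.

Put $\alpha_n:=1/(2\theta_n)$ and let $e_1,\dots,e_m$ be the standard basis. The convex function $x_1+x_1^2/y$ minorizes $f$ on $\operatorname{dom}f$ and agrees with it at $(\alpha_ne_1,1)$. Consequently

$$\xi^*_{0,n}:=\Big((\theta_n+1)e_1,\,-\theta_n,\,-\frac1{4\theta_n}\Big)$$

is normal to $C_0$ at $\xi_{0,n}:=(\alpha_ne_1,\alpha_n+\alpha_n^2,1)$. The gap is $\theta_n[(1+2\alpha_n)\alpha_n-\alpha_n-2\alpha_n^2]=0$, so these responses are $\omega$-null.

Take $d_n=d_n^*=0$, $\zeta_n=0$, $\mu_n=\theta_n$ and $\zeta_n^*=\theta_n(-e_1,1)$. Then (9) holds and the left side of (10) is zero. For $S'$, give the additional constraint the multiplier $0$.

The final assertion follows from (a), (b) and Propositions 3 and 4. □

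*Remark 4* For $m\ge2$, the residuals cannot be required to vanish, however many sequences are used. Indeed, $v(\varepsilon,\dots,\varepsilon,1)=\varepsilon$, so $(e_m,0)\in\operatorname{cl}(\operatorname{epi}v)$. When $y^*=0$, inequality (1) extends to this closure and gives $\langle u^*,e_m\rangle\le\gamma$. For $(\mathcal L_1)$, (13) would then imply $\lambda\le0$. The point $(e_m,0)$ also shows that closure does not commute with the sum $\delta_{\operatorname{epi}v}+\delta_{\{t\le0\}}$.

*Example 1* No gauge is sufficient for all followers, even if compactness is the only hypothesis of [10] that is dropped. Given $\omega$, put $\alpha_n:=1/(n\omega(n))$ and take

$$m=1,\qquad Y=\mathbb R,\qquad B_1=\mathbb R\times\mathbb R_+,\qquad f(x,y):=\sup_{n\ge1}\frac{-x-\alpha_ny}{n}.$$

The function $f$ is finite, convex and nonnegative. Fix $x$ and $\varepsilon>0$. For $y\ge0$, the terms with $n\ge|x|/\varepsilon$ are at most $\varepsilon$, and the finitely many others are negative for large $y$. Hence $v\equiv0$.

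Let $p=1$, $A=[-1,1]$, $f_1=1+x$, $g_1=1$, $h=t$ and $K=\mathbb R_+$. The point $\bar x=0$ is not a solution. However, the normals $\xi_{0,n}^*=(-1,-n,-\alpha_n)$ and $\xi^*_{1,n}=0$ at the origin form an $\omega$-null sequence of responses. With $d_n=d_n^*=0$, $\zeta_n=0$, $\mu_n=n$ and $\zeta_n^*=(0,n)$, condition $S(1,\omega,1)$ holds.

## 5 Conclusions

Sequential characterizations of the solutions of $(\mathcal{BMFP})$ hold for closed convex followers with a proper value function and a reflexive decision space. Neither compactness, attainment, semicontinuity of the value function nor a constraint qualification is required. In this generality the conditions need a multiplier-dependent weight on the residuals and, in the worst case, exactly $m$ sequences of responses.

Convexity, monotonicity in the value variable and, for proper efficiency, the bounds (8) remain in force. The sharpness results concern conditions of the form given in Definition 4.
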